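# Monotone threshold approximation of monotone functions: rounding does not replace correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the monotone Boolean functions cannot all be approximated by *monotone* thresholds of low-degree polynomials with non-negligible margin. Every monotone $f:\{\pm1\}^n\to\{\pm1\}$ is close to $\operatorname{sign}(P)$ for a polynomial $P$ of degree $O(\sqrt n)$ with constant margin. The proper learner of Lange and Vasilyan computes a low-degree polynomial, repairs it with a local corrector, and then rounds it. We ask whether a better choice of polynomial would make the repair unnecessary, and we prove two lower bounds.

a) For some monotone $f$, every accurate $P$ with monotone sign has degree $\tilde\Omega(n^{5/8})$, even if its margin is allowed to be as small as $2^{-n^{1/9}}$.

b) With no assumption on the margin, some monotone functions of total influence $I$ require degree $I^{\Omega(\log I/\log\log I)}$. Degree $O(I)$ suffices when the sign need not be monotone.

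Both proofs show that a monotone hypothesis which is accurate on average must contain a hard worst-case pattern.

## 1 Introduction

Algorithms that learn monotone functions under the uniform distribution rely on the theorem of Bshouty and Tamon [BT96] that these functions are close to polynomials of degree $O(\sqrt n)$. Polynomial regression [KKMS08] turns this into a learner whose hypothesis is a *polynomial threshold function* (PTF). This hypothesis need not be monotone.

Lange and Vasilyan [LV23], building on [LRV22], obtain a monotone hypothesis with error $\mathrm{opt}+\varepsilon$ in three steps:

1. **Regression.** Find an accurate polynomial $P$ of degree $\tilde O(\sqrt n/\varepsilon)$ with $\|P\|_2\le1$ that is close to monotone once it is trimmed to $[-1,1]$.
2. **Correction.** Make the trimmed function exactly monotone with a local computation algorithm.
3. **Rounding.** Compare the result with a threshold.

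The correction step becomes part of the hypothesis, which is therefore no longer a PTF. Since the first step already pushes $P$ towards monotonicity, it is natural to ask whether the second is needed:

> *Is every monotone function close to a polynomial of degree $\tilde O(\sqrt n)$ whose rounding is already monotone?*

This asks much less than monotonicity of $P$ itself, because $P$ may oscillate freely on either side of the threshold. We show that the answer is no.

### 1.1 Previous work

We are not aware of earlier work on this question. The best lower bound we know of is $\tilde\Omega(\sqrt n)$. It follows from the learning lower bound of [BCO+15], holds for all PTFs, and makes no use of the monotonicity of the hypothesis. Table 1 gives the comparison.

| Work | Hypothesis | All monotone targets, with margin | Monotone targets of influence $\le I$, any margin |
|---|---|---|---|
| [BT96] | any PTF | $O(\sqrt n)$ | $O(I)$ |
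| implied by [BCO+15] | any PTF | $\tilde\Omega(\sqrt n)$ | $\tilde\Omega(I)$ |
| **This paper** | monotone PTF | $\tilde\Omega(n^{5/8})$ | $I^{\Omega(\log I/\log\log I)}$ |

*Table 1: Degree needed for small constant error.*

### 1.2 Main results

Norms and probabilities refer to the uniform distribution, and $\operatorname{sign}(0)=1$.

**Theorem 1 (Monotone thresholds need high degree).** *For all large $n$ there is a monotone $f:\{\pm1\}^n\to\{\pm1\}$ with the following property. Let $P$ be a polynomial such that $\|P\|_2\le1$, $\operatorname{sign}(P)$ is monotone, and*
$$\Pr_z\big[f(z)P(z)<2^{-n^{1/9}}\big]\le10^{-4}.$$
*Then $\deg P=\Omega(n^{5/8}/\log^6n)$.*

**Corollary 2 (Correction cannot be skipped).** *For this $f$, suppose that $\|P\|_2\le1$, $\|P-f\|_1\le10^{-6}$ and $\deg P=o(n^{5/8}/\log^6n)$. Then $\operatorname{sign}(P-\tau)$ is non-monotone for every $\tau\in[-0.9,0.9]$. In particular, $P$ trimmed to $[-1,1]$ is not monotone.*

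Indeed, $|P-f|\le0.05$ outside a set of measure $2\cdot10^{-5}$, so Theorem 1 applies to $(P-\tau)/2$.

**Theorem 3 (Superpolynomial gap for arbitrary weights).** *For all large $I$ there is a monotone read-once formula $f$ of total influence at most $I$ such that every monotone PTF that is $10^{-4}$-close to $f$ has degree $I^{\Omega(\log I/\log\log I)}$.*

We do not know whether these bounds are tight. The upper bounds we know are $n$ for Theorem 1 and $2^{O(I)}$ for Theorem 3, the latter by [Fri98]. We also do not know whether Theorem 1 holds with no margin assumption.

### 1.3 Our techniques: worst-case patterns from average-case accuracy

An accurate hypothesis is probably correct at any random point whose law is comparable to the uniform one. We call such a point an *anchor*. If the hypothesis is monotone, it is also $1$ everywhere above a correct positive anchor and $-1$ everywhere below a correct negative anchor. We place anchors so that these forced values form most of the Minsky–Papert function, an OR of ANDs that is hard for PTFs [MP69].

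The obstacle is that the inputs of this function are very atypical: a single AND has many false children. We attach to each AND a *guard*, which is a term in separate variables. Lowering the guard hides the atypical AND among exponentially many inactive ones, and the point looks random again.

For Theorem 1 we embed a pattern that defeats degree $j\approx n^{1/8}$. Each child of an AND is a random clause of width about $\sqrt n$. A polynomial of degree $d$ can, in effect, inspect only about $d/\sqrt n$ such clauses at once. The two factors multiply to give $n^{5/8}$. The errors of the hypothesis are adversarial, so we must be able to discard bad anchors. We therefore prove the statement about clauses for *squares* of polynomials, where discarding can only help.

For Theorem 3 we alternate guards with tribes. Each round multiplies the width of the embedded AND by $e^{\Omega(t)}$, while the influence grows by a factor $O(t)$ and an additive term.

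### 1.4 Other related work

The closest result in spirit is that negations help DNFs approximate monotone functions [BHST14]. Approximation by monotone polynomials on an interval is classical [LZ69]. Regression followed by correction has recently been used for Lipschitz functions [LMV26].

Our random formula is a Poisson variant of the two-level Talagrand functions of [CWX17]; see also [Tal96, CCC+25]. The pair of product measures in Lemma 10 follows the hardness amplification of [BT15], and Markov's inequality for polynomials is used as in [NS94]. Reducing degree by passing to a random subcube goes back to [LMN93]. Splitting a likelihood ratio by order is borrowed from the low-degree method [KWB19].

## 2 Preliminaries

### 2.1 The cube and polynomials

We read $+1$ as true and identify a point with its set of true coordinates. We write $\bar x$ for the complement and $\oplus$ for symmetric difference. The law $\mathcal B_p(S)$ includes each element of $S$ independently with probability $p$, and $\mathcal B_p=\mathcal B_p([m])$. The Fourier truncation of $H$ to degree $d$ is $H^{\le d}$.

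We use the following standard facts; see [OD14] for the first three.

- A Boolean $f$ satisfies $\|f-f^{\le d}\|_2^2\le\operatorname{Inf}(f)/d$, and $\operatorname{Inf}(f)\le\sqrt n$ if $f$ is monotone. This gives the first line of Table 1.
- (Bonami's inequality.) If $\deg Q\le d$, then $\|Q^2\|_2\le3^d\|Q\|_2^2$.
- If $y'$ is obtained from a uniform $y$ by flipping each bit with probability $1/4$, then
$$\|H^{\le d}\|_2^2\le2^d\,\mathbb E[H(y)H(y')].\tag{1}$$
- (Markov's polynomial inequality.) A univariate polynomial $p$ of degree at most $j$ satisfies $|p'|\le(2j^2/s)\max_{[0,s]}|p|$ on $[0,s]$.

### 2.2 Likelihood ratios

For a probability measure $\nu$ and a finite measure $\mu$ on a countable set, let $\chi(\nu\|\mu)=\sum_\omega\nu(\omega)^2/\mu(\omega)$. This quantity is multiplicative over products.

If $\mu$ is a probability measure, then $\chi$ is the second moment of the likelihood ratio, and
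$$\nu(E)\le\sqrt{\chi(\nu\|\mu)\,\mu(E)}.\tag{2}$$
Conditioning $\mu$ on an event of probability $p$ gives $\chi=1/p$. Also,
$$\chi(\mathcal B_q\|\mathcal B_p)=\Big(1+\frac{(q-p)^2}{p(1-p)}\Big)^m.\tag{3}$$

The next two lemmas are standard and are proved in Appendix A.

**Lemma 4 (Adding points).** *Add independent points with laws $\nu_1,\nu_2,\dots$ to a Poisson process with finite intensity $\mu$, and let $\kappa_a=\chi(\nu_a\|\mu)$. Relative to the original process, the new one has $\chi\le\exp\big((\sum_a\sqrt{\kappa_a})^2\big)$.*

**Lemma 5 (Products of nearby laws).** *Suppose two laws both give mass $O(q^2)$ to an exceptional set, and agree up to a factor $1\pm O(q)$ on every other outcome. Then their $m$-fold products are at total variation distance $O(q\sqrt m)$.*

### 2.3 Partial Minsky–Papert patterns

We consider functions of a subset $u$ of the grid $[r]\times[s]$. Degree refers to the indicator variables of $u$. A *transversal* is a subset with exactly one element in each of the $r$ rows.

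**Definition.** A $\pm1$-valued function $\Gamma$ of $u$ is a *partial pattern* if:

1. for at least half of the rows, called *good*, $\Gamma(u)=1$ whenever $u$ misses that row;
2. for at least half of the transversals, called *good*, $\Gamma(u)=-1$ whenever $u$ contains that transversal.

**Lemma 6.** *Let $\Gamma$ be a partial pattern.*

*(a) Let $rb\le s/4$, and let $u$ consist of independent uniformly random subsets of the rows, of prescribed sizes at least $b$. Then $u$ contains a good transversal with probability at least $1-(3/4)^b$.*

*(b) If $r$ is large and $s\ge r^4$, then every polynomial whose sign is $\Gamma$ has degree at least $r/2$.*

*Proof.* (a) Reveal one new element of each row at a time, for $b$ steps. Each revealed transversal is uniform on a product set containing at least a $(1-b/s)^r\ge3/4$ fraction of all transversals. It is therefore good with conditional probability at least $1/4$.

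(b) In each row choose $4r^2$ disjoint random groups of size $b=\lfloor s/(4r^2)\rfloor$. We have $(4r^2)^r(3/4)^b<1$. By (a), we can fix the groups so that every selection of one group per row contains a good transversal.

Put all rows that are not good into $u$. In the good rows, leave ungrouped elements out of $u$, and let one variable decide whether each whole group is left out. This substitution does not increase degree. It turns $\Gamma$ into an OR of $k$ disjoint ANDs of width $4r^2$, where $r/2\le k\le r$. Minsky and Papert [MP69] proved that an OR of $k$ disjoint ANDs of width $4k^2$ has threshold degree at least $k$. ∎

## 3 Our constructions

### 3.1 The random formula

Let $m=\lfloor n/3\rfloor$ and write $z=(x,v,y)$ with $x,v,y\subseteq[m]$. Any leftover variables are uniformly random throughout, and we suppress them. Set
$$t=\lceil\ln m\rceil,\quad j=\lfloor m^{1/8}/t\rfloor,\quad s=4000j^3,\quad M=jst,\quad d=\lfloor m^{5/8}/t^6\rfloor,$$
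$$\alpha=\frac{12st^2}{m},\quad \beta=\frac{8t}{m},\quad \beta'=1-(1-\beta)^2,\quad \theta=\frac1{t^2\sqrt m}.$$
These parameters satisfy
$$M=O(\sqrt m/t^3),\qquad j\alpha+M\beta=o(m^{-1/2}),\qquad dM\beta=o(j),\qquad \frac{t^2d}{\theta m}=o(j).\tag{4}$$

A *clause* is a pair $(K,Y)$ of subsets of $[m]$. It is *violated* at $z$ if $K\cap v=Y\cap y=\emptyset$. A *random CNF* is a Poisson process of clauses with intensity
$$\mathcal I_{\rm cl}=t\,(1-\beta')^{-m/2}(1-\theta)^{-m/2}\,(\mathcal B_{\beta'}\times\mathcal B_\theta).$$
Let $\mathcal H$ denote its law.

A *branch* is a pair $(T,h)$, where $T\subseteq[m]$ is the guard and $h$ is a CNF. It is *active* at $z$ if $T\subseteq x$. It is *true* if, in addition, no clause of $h$ is violated. A *random formula* is a Poisson process $\mathcal R$ of branches with intensity
$$\mathcal I_{\rm br}=e^t(1-\alpha)^{-m/2}\,(\mathcal B_\alpha\times\mathcal H).$$
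The OR of its branches is a monotone function $f_{\mathcal R}$.

Call a subset of $[m]$ *central* if its size is within $\sqrt{mt}$ of $m/2$, and call $z$ central if all three parts are. At a central point, the following counts are Poisson with the stated means:

- violated clauses of a random CNF: $\lambda=t(1-\beta')^{|v|-m/2}(1-\theta)^{|y|-m/2}=t+o(1)$;
- active branches: $e^t(1-\alpha)^{m/2-|x|}=(1+o(1))e^t$;
- true branches: $1+o(1)$.

### 3.2 The planted experiment

We index $M$ clauses by $\ell\in[j]\times[s]\times[t]$. Each cell of the grid $[j]\times[s]$ thus owns $t$ clauses.

1. Draw a uniform $z=(x,v,y)$ and an independent random formula $\mathcal R_0$.
2. Draw disjoint sets $J_\ell\subseteq[m]$. Each coordinate independently joins any given $J_\ell$ with probability $\beta$, and joins none with probability $1-M\beta$. Let $J=\bigcup_\ell J_\ell$.
3. Independently draw $Z_\ell\sim\mathcal B_\beta(\overline{v\cup J})$ and $Y_\ell\sim\mathcal B_\theta(\bar y)$. Put $K_\ell=(J_\ell\cap v)\cup Z_\ell$.
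4. For each $a\in[j]$, draw $T_a\sim\mathcal B_\alpha(x)$ and a random CNF. Delete its clauses violated at $z$, and add the clauses $(K_\ell,Y_\ell)$ of row $a$. Call the result $h_a$.
5. Let $\mathcal R$ be $\mathcal R_0$ together with the branches $(T_a,h_a)$.

In the *null experiment*, $z$ and $(J_\ell)$ are drawn in the same way, and $\mathcal R$ is an independent random formula.

For $u\subseteq[j]\times[s]$, let $J(u)$ be the union of the sets $J_\ell$ owned by the cells of $u$. Define
$$\pi(u)=(x,\;v\oplus J(u),\;y).$$
At $\pi(u)$, all planted clauses owned by $u$ are violated. We use two families of anchors.

- For a transversal $\sigma$, let $z_\sigma^+=\big(x,\;(v\cup J)\setminus(v\cap J(\sigma)),\;y\big)$.
- For a row $a$, let $z_a^-=\big(x^-,\;(v\setminus J)\cup(v\cap J(\{a\}\times[s])),\;y\big)$. Here $x^-$ is $x$ with an independent sample from $\mathcal B_{1/2}(T_{a'})$ removed for every $a'\ne a$.

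By construction,
$$\pi(u)\preceq z_\sigma^+\ \text{ if }u\supseteq\sigma,\qquad \pi(u)\succeq z_a^-\ \text{ if }u\text{ misses row }a.\tag{5}$$

### 3.3 The read-once formulas

This construction is used only in Section 6 and has its own parameters. Let $C=2\cdot10^5$ and $\eta=1/C$. Given a monotone $f$ with $p=\Pr[f=1]$ and an integer $t$, put $r=\lfloor e^{\eta^2t/2}\rfloor$ and $R=\lceil p^{-t}/r\rceil$. On disjoint sets of variables, define
$$\operatorname{Tribes}_t(f)=\bigvee_{a\le r}\ \bigvee_{b\le R}\ \bigwedge_{c\le t}f(z_{abc}),\qquad \operatorname{Guard}_w(F)=\bigwedge_{l\le2^w}\big(x_{l1}\vee\dots\vee x_{lw}\vee F(z_l)\big).$$
Each AND in the first formula is a *tribe*. The $R$ tribes with a given index $a$ form *group* $a$.

## 4 Analysis of the anchors

**Lemma 7 (Anchors look random).** *Let $\zeta$ be one of $\pi(\sigma)$, $z_\sigma^+$, $z_a^-$, for a fixed $\sigma$ or $a$. The planted law of $(\mathcal R,\zeta)$ is within total variation distance $o(1)$ of a law that has $\chi\le3$ relative to the null law of $(\mathcal R,z)$. Moreover, $f_{\mathcal R}(z_a^-)=1$ with probability $1-o(1)$.*

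By symmetry, the $o(1)$ terms do not depend on $\sigma$ or $a$.

*Proof.* Write $\zeta=(x',v',y)$. If $\zeta$ is $\pi(\sigma)$ or $z_\sigma^+$, call a planted clause *off* when $\sigma$ owns it. If $\zeta=z_a^-$, call it off when it lies outside row $a$. The other planted clauses are *on*. We make three changes to the experiment, each costing $o(1)$ in total variation.

*First change.* In step 4, delete the clauses violated at $\zeta$ instead of those violated at $z$. With probability $1-o(1)$, we have $|J|\le\sqrt m$ and the point $(x,v\setminus J,y)$ is central. A clause treated differently by the two rules is violated at that point and has $K\cap J\ne\emptyset$. The expected number of such clauses is then $O(jt\beta'\sqrt m)=o(1)$.

After this change, $\mathcal R$ is generated from $\zeta$, $(K_\ell)$ and $(T_a)$ using fresh randomness.

*Second change.* Replace the joint law of these objects by the following one. The point $\zeta$ is uniform. Given $\zeta$, the sets are independent, and:

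- $K_\ell\sim\mathcal B_{\beta'}(\overline{v'})$ for off clauses, and $K_\ell\sim\mathcal B_\beta$ for on clauses;
- guards have law $\mathcal B_\alpha(x')$, except that $T_{a'}\sim\mathcal B_{\alpha/2}$ when $\zeta=z_a^-$ and $a'\ne a$.

Both the old and the new law are products over coordinates. For one coordinate, record its value in $\zeta$ and the sets that contain it. Let $q=j\alpha+M\beta$. Under both laws it lies in two or more sets with probability $O(q^2)$. Up to factors $1\pm O(q)$, both laws give the remaining outcomes these probabilities:

| The coordinate lies in | true in $\zeta$ | false in $\zeta$ |
|---|---|---|
| no set | $1/2$ | $1/2$ |
| only $K_\ell$, for an off clause | $0$ | $\beta$ |
| only $K_\ell$, for an on clause | $\beta/2$ | $\beta/2$ |
| only a given lowered guard | $\alpha/4$ | $\alpha/4$ |
| only a given unlowered guard | $\alpha/2$ | $0$ |

By Lemma 5 and (4), the replacement costs $O(q\sqrt m)=o(1)$.

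*Third change.* If $\zeta$ is not central, plant nothing. Otherwise, condition each on clause to be satisfied at $\zeta$. The conditioning costs $O(Me^{-4t})=o(1)$.

Now fix a central $\zeta$. The planted branches are independent, and each guard is independent of its CNF. If $\zeta=z_a^-$, then branch $a$ is true, which proves the last claim of the lemma.

We next compute $\chi$ for a planted CNF relative to $\mathcal H$, treating violated and satisfied clauses separately. The violated part is that of a random CNF conditioned on having exactly $N$ violated clauses, where $N$ is the number of off clauses in the row. It contributes $e^\lambda N!/\lambda^N$. This is $(1+o(1))e^t$ for $N=0$, is $O(\sqrt t)$ for $N=t$, and is at most $e^{st^2}$ for $N=st$.

The satisfied part is a Poisson process with at most $st$ added points. By (3), each added point has
$$\kappa=\frac{e^{4t+o(1)}(1-\theta)^{-|y|}}{t(1-\beta)^{-m}(1-\theta)^{-m/2}}\le m^{-4}.$$
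By Lemma 4, this part contributes $1+o(1)$.

For a guard, take its $\chi$ relative to $\mathcal B_\alpha$ and divide by the total mass $e^t(1-\alpha)^{-m/2}$ of $\mathcal I_{\rm br}$. For the law $\mathcal B_\alpha(x')$ the result is $(1+o(1))e^{-t}$. For the law $\mathcal B_{\alpha/2}$ it is at most $e^{\alpha m/3-\alpha m/2}=e^{-2st^2}$, by (3).

Multiplying these factors gives the value $\kappa$ of each planted branch relative to $\mathcal I_{\rm br}$:

- At $\pi(\sigma)$ and $z_\sigma^+$, every branch has $\kappa=O(\sqrt t/m)$.
- At $z_a^-$, branch $a$ has $\kappa=1+o(1)$, and every other branch has $\kappa\le2e^{-st^2}$.

In all cases $\sum\sqrt\kappa\le1+o(1)$. Lemma 4 gives $\chi\le e+o(1)\le3$ for each central $\zeta$. For other $\zeta$ we have $\chi=1$, so averaging over $\zeta$ finishes the proof. ∎

## 5 Analysis of polynomials under planting

For a general $u$, the point $\pi(u)$ is far from looking random. The next lemma shows that squares of low-degree polynomials have only a limited ability to detect this.

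**Lemma 8 (Planting inflates squares only slightly).** *There is an event $\mathcal G$ of planted probability $1-o(1)$ with the following property. Let $Q$ be any function of $(\mathcal R,x,v,(J_\ell),y)$ that has degree at most $d$ in $y$ when its other arguments are fixed. Then*
$$\mathbb E_{\rm planted}[\mathbf 1_{\mathcal G}\,Q^2]\le e^{o(j)}\,\mathbb E_{\rm null}[Q^2].$$

*Proof.* We pass through an *intermediate experiment*. It is the planted experiment, except that each $h_a$ is an unmodified random CNF. In it, $y$ is independent of the other arguments of $Q$.

*Intermediate versus null.* Let $A$ be the number of active branches of $\mathcal R$, and let $\bar A$ be its null mean given $x$. The intermediate experiment adds $j$ independent active branches. Its likelihood ratio is therefore $A(A-1)\cdots(A-j+1)/\bar A^j$, which is at most $e$ when $A\le(1+1/j)\bar A$. For central $x$ we have $\bar A\ge m/2$, so this condition holds with probability $1-o(1)$ by Chebyshev's inequality. We include it in $\mathcal G$.

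*Planted versus intermediate.* We also include in $\mathcal G$ that $z$ is central, and that every $K_\ell$ meets $v$ and has size at most $24t$. By Chernoff bounds, these conditions hold with probability $1-o(1)$. Fix $\mathcal R_0,x,v,(J_\ell),(K_\ell),(T_a)$ satisfying the conditions so far.

Write each $h_a$ as a union of $st$ independent Poisson processes $h_\ell$ of intensity $\mathcal I_{\rm cl}/(st)$, one for each $\ell$ in row $a$. Planting deletes the violated clauses of $h_\ell$ and adds $(K_\ell,Y_\ell)$ to it.

Let $N_\ell(y)$ count the clauses $(K_\ell,Y)$ of $h_\ell$ with $Y\cap y=\emptyset$. None of these is violated, because $K_\ell$ meets $v$. Given $y$, the likelihood ratio of the planted experiment to the intermediate one is therefore
$$L(y)=\prod_\ell X_\ell(y),\qquad X_\ell(y)=e^{\lambda/(st)}\,\mathbf 1[h_\ell\text{ has no clause violated at }z]\;\frac{N_\ell(y)}{\mathbb E N_\ell(y)}.$$
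Under the intermediate law, the random functions $X_\ell$ are independent and have mean $1$. For central $y$,
$$e^{-O(t^2)}\le\mathbb EN_\ell(y)=\frac{1+o(1)}s\,(\beta')^{|K_\ell|}(1-\beta')^{m/2-|K_\ell|}\le1.$$
Hence $X_\ell\le e^{O(t^2)}N_\ell$ and $\|N_\ell(y)\|_4\le2$. By (4),
$$\mathbb EL(y)^2\le e^{O(t^2M)}\le e^{\sqrt m}.\tag{6}$$

Put $k=\theta m$ and $\rho=\lceil500d/k\rceil$. Expand $L=\sum_S\prod_{\ell\in S}(X_\ell-1)$. Let $L_{\rm low}$ collect the terms with $|S|\le\rho$, and let $L_{\rm high}$ collect the rest. Set $L$ and both parts to zero at non-central $y$.

*The low part is bounded.* We have $\Pr[N_\ell(y)>2m]\le e^{2-2m}$. So, except with probability $e^{-m}$, the bound $N_\ell(y)\le2m$ holds for all $\ell$ and all central $y$. In that case (4) gives
$$\|L_{\rm low}\|_\infty\le\big(Me^{O(t^2)}\big)^\rho=e^{o(j)}.\tag{7}$$

*The high part has almost no low Fourier weight.* Let $y,y'$ be central and at Hamming distance at least $m/8$. Then $|y\cup y'|\ge m/2+m/17$. Call a clause *common* if its set $Y$ misses $y\cup y'$. The expected number of common clauses in $h_\ell$ is at most $e^{9t-k/17}\le e^{-k/18}$.

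Let $X_\ell^\circ$ be $X_\ell(y)$ evaluated with the common clauses removed and the same normalization. It is independent of $X_\ell(y')$. It is at most $e^{O(t^2)}N_\ell(y)$, and it equals $X_\ell(y)$ unless a common clause exists. Hölder's inequality gives
$$|\operatorname{Cov}(X_\ell(y),X_\ell(y'))|\le\|X_\ell(y)-X_\ell^\circ\|_2\,\|X_\ell(y')\|_2\le e^{O(t^2)-k/72}\le e^{-k/80}.$$
By independence over $\ell$,
$$|\mathbb E[L_{\rm high}(y)L_{\rm high}(y')]|\le\sum_{i>\rho}(Me^{-k/80})^i\le e^{-\rho k/100}\le e^{-5d}.$$

For arbitrary $y,y'$, the left side is at most $e^{\sqrt m}$, by (6) and the orthogonality of the expansion. The random pair in (1) is at distance less than $m/8$ with probability at most $e^{-m/32}$. Therefore
$$\mathbb E\|L_{\rm high}^{\le2d}\|_2^2\le4^d\big(e^{-5d}+e^{\sqrt m-m/32}\big).$$
It follows that, except with probability $e^{-d}$,
$$3^d\|L_{\rm high}^{\le2d}\|_2\le1.\tag{8}$$

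Include (7) and (8) in $\mathcal G$. By (2) and (6), the planted probability that $y$ is central and one of them fails is at most $(2e^{-d}e^{\sqrt m})^{1/2}=o(1)$. When both hold, Bonami's inequality gives
$$\mathbb E_y[LQ^2]\le\|L_{\rm low}\|_\infty\,\mathbb E_yQ^2+\|L_{\rm high}^{\le2d}\|_2\,\|Q^2\|_2\le e^{o(j)}\,\mathbb E_yQ^2.$$
This holds for all polynomials of degree at most $d$ simultaneously, so $Q$ may depend on the CNFs. Average over the remaining randomness and apply the first comparison. ∎

**Corollary 9 (Low degree on the embedded cube).** *Assign to each $\mathcal R$ a polynomial $P$ with $\deg P\le d$ and $\|P\|_2\le1$, and put $\Phi=P\circ\pi$. There is a random polynomial $\Psi(u)$ of degree at most $j$ such that, for every fixed $u$,*
$$\mathbb E_{\rm planted}[\mathbf 1_{\mathcal G}\Phi(u)^2]\le e^{o(j)},\qquad \mathbb E_{\rm planted}[\mathbf 1_{\mathcal G}(\Phi(u)-\Psi(u))^2]\le e^{-10j}.$$

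*Proof.* Let $P_1$ consist of the Fourier monomials of $P$ containing at most $j$ variables $v_i$ with $i\in J$. Then $\Psi=P_1\circ\pi$ has degree at most $j$.

In the null experiment, $\pi(u)$ is uniform and independent of $(\mathcal R,(J_\ell))$. Thus $\mathbb E_{\rm null}\Phi(u)^2\le1$. Since $J$ is independent of $P$ there, Parseval's identity and (4) give
$$\mathbb E_{\rm null}(\Phi(u)-\Psi(u))^2\le\Pr[\operatorname{Bin}(d,M\beta)>j]\le(edM\beta/j)^j\le e^{-11j}.$$
Apply Lemma 8 to both quantities. ∎

A nearly low-degree function of moderate size can follow a partial pattern only by being very small on the transversals.

**Lemma 10 (Partial patterns force small margin).** *Let $j$ be large and $s=4000j^3$. There is a measure $\mathcal W$ on subsets of $[j]\times[s]$, of total mass at most $3\cdot1.002^j$, with the following property. Suppose that $\operatorname{sign}(\Phi)$ is a partial pattern, $\deg\Psi\le j$, and*
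$$\int\Phi^2\,d\mathcal W\le1.01^j,\qquad\int(\Phi-\Psi)^2\,d\mathcal W\le e^{-9j}.\tag{9}$$
*Then $\mathbb E_\sigma|\Phi(\sigma)|\le0.9^j$ for a uniform transversal $\sigma$.*

*Proof.* Let $p$ be a univariate polynomial of degree at most $j$ with $|p|\le1$ on $\{j,\dots,s\}$. By Markov's polynomial inequality, $p$ changes by at most $\frac1{2000}\max_{[0,s]}|p|$ over any subinterval of $[0,s]$ of length $j$. Hence $\max_{[0,s]}|p|\le2$, and both $p(0)$ and $p(1)$ are within $10^{-3}$ of $p(j)$.

By the Hahn–Banach theorem, there are signed measures $\xi_0,\xi_1$ on $\{j,\dots,s\}$, each of $\ell_1$ norm at most $10^{-3}$, such that
$$p(i)=p(j)+\int p\,d\xi_i\qquad(i=0,1)\tag{10}$$
for all $p$ of degree at most $j$. Define the nonnegative measures
$$\mu=\delta_j+|\xi_0|+|\xi_1|,\qquad\mu'=\delta_0+|\xi_0|-\xi_0+|\xi_1|.$$
They have the same moments up to order $j$, and their total mass is at most $1.002$.

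Let $\mathcal D$ be the product measure in which each row receives a size weighted by $\mu$, and then a uniform subset of that size. Define $\mathcal D'$ from $\mu'$ in the same way. Let $\mathcal W$ be the sum of $\mathcal D$, $\mathcal D'$ and the uniform distribution on transversals.

We claim that
$$\int\Psi\,d\mathcal D=\int\Psi\,d\mathcal D',\qquad\mathbb E_\sigma|\Psi(\sigma)|\le\int|\Psi|\,d\mathcal D.\tag{11}$$
The probability that a uniform $c$-subset of a row contains a given set $S$ is a polynomial of degree $|S|$ in $c$. This proves the equality.

For the inequality, fix $\sigma$. Define a signed product measure $\mathcal D_\sigma$ in which each row receives a size weighted by $\delta_j+\xi_1$, and then a uniform subset of that size containing the row's element of $\sigma$. Containment probabilities are again polynomials of degree at most $|S|$ in the size, valid for sizes $1,\dots,s$. So (10) with $i=1$ gives $\Psi(\sigma)=\int\Psi\,d\mathcal D_\sigma$. Since $\mathbb E_\sigma|\mathcal D_\sigma|\le\mathcal D$, the claim follows.

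By Lemma 6(a), $\mathcal D(\Phi>0)\le1.002^j(3/4)^j$. If $\Phi(u)<0$, then $u$ meets every good row, so $\mathcal D'(\Phi<0)\le1.002^j\,0.003^{j/2}$. Write $\Phi^\pm$ for the positive and negative parts of $\Phi$. Cauchy–Schwarz and (9) give
$$\int\Phi^+d\mathcal D\le0.88^j,\qquad\int\Phi^-d\mathcal D'\le0.88^j,\qquad\int|\Phi-\Psi|\,d\mathcal W\le e^{-4j}.$$
Using (11) and the identity $|\Phi|=2\Phi^+-\Phi$, we conclude that
$$\mathbb E_\sigma|\Phi(\sigma)|\le\int|\Phi|\,d\mathcal D+e^{-4j}\le2\int\Phi^+d\mathcal D+\int\Phi^-d\mathcal D'+2e^{-4j}\le0.9^j.\qquad∎$$

### 5.1 Finishing the proof of Theorem 1

Let $\gamma=2^{-n^{1/9}}$. Suppose that every monotone $f$ has a polynomial $P_f$ of degree at most $d$ satisfying the three hypotheses of the theorem. Run the planted experiment, and put $f=f_{\mathcal R}$, $P=P_f$ and $\Phi=P\circ\pi$. Call a point *bad* if $fP<\gamma$ there.

By Lemma 7 and (2), each fixed one of $\pi(\sigma)$, $z_\sigma^+$, $z_a^-$ is bad with probability at most $\sqrt{3\cdot10^{-4}}+o(1)$. So each of the following statements fails with probability less than $0.035$:

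1. For at least half of the rows $a$, the point $z_a^-$ is not bad and $f(z_a^-)=1$.
2. For at least half of the transversals $\sigma$, the point $z_\sigma^+$ is not bad.
3. For at least half of the transversals $\sigma$, the point $\pi(\sigma)$ is not bad.

The point $(x,v\cup J,y)$ is independent of $\mathcal R_0$ and is central with probability $1-o(1)$. With probability $1/e-o(1)$, therefore, no branch of $\mathcal R_0$ is true there. This point lies above every $z_\sigma^+$, and every planted branch is false at $z_\sigma^+$. In this case $f(z_\sigma^+)=-1$ for all $\sigma$.

By Corollary 9, the bounds (9) hold with probability $1-o(1)$. Since $1/e>3\cdot0.035$, some outcome has all of these properties. Fix one.

The function $\operatorname{sign}(P)$ is monotone. Together with (5), statements 1 and 2 therefore show that $\operatorname{sign}(\Phi)$ is a partial pattern. Statement 3 and Lemma 10 now give
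$$\gamma/2\le\mathbb E_\sigma|\Phi(\sigma)|\le0.9^j.$$
This is false for large $n$, because $j=\Theta(n^{1/8}/\log n)$. ∎

## 6 Analysis of the read-once construction

In this section, densities and $\chi$ are taken relative to the uniform distribution. A law is *dense* if its density is at most $C$. We write $z^B$ for $z$ with the coordinates in $B$ raised to $+1$.

**Definition.** An *$s$-fan* for a monotone $f$ is a random tuple $(z,B_1,\dots,B_s,z^+)$ such that:

- the blocks $B_i$ are disjoint sets of false coordinates of $z$, and the law of the tuple is invariant under permuting them;
- $f(z)=-1$, $f(z^{B_i})=1$ for all $i$, and $z^{B_1\cup\dots\cup B_s}\preceq z^+$;
- the laws of $z$, $z^{B_1}$ and $z^+$ are dense.

A single variable has a $1$-fan. To build larger fans we use the following experiment.

Let $\mu_1$ and $\mu_0$ be dense laws supported on $f^{-1}(1)$ and $f^{-1}(-1)$ respectively. Their existence implies $\eta\le p\le1-\eta$. Let $\nu=\mathbf 1_{f=1}/p$, and note that $\nu\ge\eta\mu_1$.

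In $F=\operatorname{Tribes}_t(f)$, choose one uniformly random tribe from each group. Declare each copy of $f$ in a chosen tribe *live* independently with probability $\eta$. Give the other copies in the chosen tribes independent inputs of density $(\nu-\eta\mu_1)/(1-\eta)$. Give the unchosen tribes uniform inputs. The experiment *succeeds* if every chosen tribe has a live copy and no unchosen tribe is true.

**Lemma 11 (Hiding many tribes).** *The following hold when $t$ exceeds an absolute constant.*

*(a) The experiment succeeds with probability at least $1/8$.*

*(b) If the live copies receive independent inputs from $\mu_0$, then the whole input has $\chi\le9$. The same holds if the live copies in one uniformly random group receive inputs from $\mu_1$ instead.*

*(c) $\operatorname{Inf}(F)\le2Ct\operatorname{Inf}(f)$.*

*Proof.* Since $p^{-t}\ge r$, we have $1\le rRp^t\le2$. The success probability is at least $(1-p^t)^{2p^{-t}}-r(1-\eta)^t$, which tends to $e^{-2}>1/8$. Also $\operatorname{Inf}(F)\le rRt\,p^{t-1}\operatorname{Inf}(f)$. This proves (a) and (c).

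For (b), a copy in a chosen tribe has input density $\nu$ if $\mu_1$ is used, and $\nu'=\nu-\eta\mu_1+\eta\mu_0$ if $\mu_0$ is used. We have
$$\mathbb E\nu^2=\frac1p,\qquad\mathbb E\nu\nu'=\frac{1-\eta}p,\qquad\mathbb E\nu'^2\le\frac{1-\eta}p+\eta\le\frac{1-\eta^2}p.$$
Let $G$ and $G'$ be the corresponding densities of a whole group. Two independent choices of a tribe coincide with probability $1/R\le rp^t$. Hence $\mathbb EG^2\le1+r$, while $\mathbb EGG'$ and $\mathbb EG'^2$ are at most $1+r(1-\eta^2)^t\le1+1/r$.

The first law in (b) therefore has $\chi\le e$. The second has $\chi\le e+e(1+r)/r<9$. ∎

**Lemma 12 (Growing a fan).** *Suppose that $f$ has an $s$-fan and $t$ is large. Let $w=\lceil rt\log_2(2C)\rceil$. Then $f'=\operatorname{Guard}_w(\operatorname{Tribes}_t(f))$ has an $\lceil rs/2\rceil$-fan, and $\operatorname{Inf}(f')\le2w+2Ct\operatorname{Inf}(f)$.*

*Proof.* The guard variables have total influence at most $2^w\cdot w2^{1-w}=2w$. Each of the $2^w$ copies of $F=\operatorname{Tribes}_t(f)$ matters only when its $w$ guard variables are false. Lemma 11(c) now gives the influence bound.

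Run the experiment with $\mu_0$ the law of $z$ and $\mu_1$ the law of $z^{B_1}$. Give each live copy an independent fan, and define three objects for $F$:

- The *base* uses the point $z$ in each live copy.
- *Block $(a,i)$* is the union of the $i$th blocks of the live copies in group $a$.
- The *top* uses the point $z^+$ in each live copy.

Raising any block makes $F$ true. On success, $F$ is false at the base. By Lemma 11(b), the base has $\chi\le9$, and so does the base with a uniformly random block raised. The top has density at most $(1/p+1)^{rt}\le2^w$.

Place this configuration in a uniformly random copy $l$ of $F$ inside $f'$. Set the guard variables of that copy to false in the base, and to uniform values in the top. All other variables are uniform and are shared by the base and the top.

Averaging over $l$ shows that the base, and the base with a random block raised, have $\chi\le1+2^{-w}\cdot2^w\cdot9=10$. The top has $\chi\le1+2^{-w}\cdot2^w=2$. With probability at least $\frac18(1-2^{-w})^{2^w-1}\ge\frac1{24}$, the experiment succeeds and every other clause of $f'$ has a true guard variable. Then $f'$ is false at the base and becomes true when any one block is raised.

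It remains to make the three laws dense. Call a sample from one of them *heavy* if that law has density above $1920$ there. Each law produces a heavy sample with probability at most $10/1920=1/192$. So with probability at least $\frac1{24}-\frac4{192}=\frac1{48}$, all of the following hold:

- the event of the previous paragraph occurs;
- neither the base nor the top is heavy;
- at least half of the blocks give a non-heavy point when raised.

Condition on this, and keep $\lceil rs/2\rceil$ of those blocks, chosen uniformly and in uniformly random order. All three resulting densities are at most $2\cdot48\cdot1920<C$. ∎

### 6.1 Finishing the proof of Theorem 3

Fix a large $t$. Start from a single variable and apply Lemma 12 exactly $D=\lfloor t/\ln t\rfloor$ times. We obtain a monotone read-once formula $f_0$ with an $s$-fan, where
$$\operatorname{Inf}(f_0)\le(2Ct)^D(1+2w)=e^{O(t)},\qquad e^{\Omega(t^2/\log t)}\le(r/2)^D\le s\le e^{t^2}.$$
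Let $f_1(z)=-f_0(-z)$ be the dual formula. Choose $t'=O(t^2)$ so that $r'=\lfloor e^{\eta^2t'/2}\rfloor$ lies in $[s^{1/4}/2,\,s^{1/4}]$. Our function is $f=\operatorname{Tribes}_{t'}(f_1)$. By Lemma 11(c), its influence is $e^{O(t)}$.

For the fan of $f_0$, the function $f_1$ is true at $-z$ and false at $-z^{B_i}$ and $-z^+$. All these points have dense laws. Run the experiment of Lemma 11 for $f_1$, with $\mu_1$ the law of $-z$, and give each live copy an independent fan.

For $u\subseteq[r']\times[s]$, define an input $\pi(u)$ as follows. Each live copy in group $a$ receives $-z$, with its block $B_i$ lowered whenever $(a,i)\in u$. For a row $a$, define $\zeta_a$ by giving $-z$ to the live copies in group $a$ and $-z^+$ to all other live copies. Then:

- $f(\zeta_a)=1$, and $\pi(u)\succeq\zeta_a$ whenever $u$ misses row $a$;
- on success, $f(\pi(\sigma))=-1$ for every transversal $\sigma$;
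- $\pi(u)\preceq\pi(\sigma)$ whenever $u\supseteq\sigma$.

Apply Lemma 11(b) twice, with $\mu_0$ the law of $-z^{B_1}$ and then the law of $-z^+$. For uniform $\sigma$ and $a$, both $\pi(\sigma)$ and $\zeta_a$ have $\chi\le9$.

Let $g$ be monotone and $10^{-4}$-close to $f$. By (2), $g$ errs at each of these two random points with probability at most $0.03$. The probability that it errs on more than half of the transversals, or on more than half of the rows, is at most $0.12<1/8$. Hence, for some successful outcome, $g\circ\pi$ is a partial pattern.

Every coordinate of $\pi(u)$ is an affine function of at most one indicator variable, so composing with $\pi$ does not increase degree. By Lemma 6(b), every polynomial whose sign is $g$ has degree at least $r'/2=e^{\Omega(t^2/\log t)}$. Taking $t$ to be a sufficiently small constant multiple of $\log I$ proves the theorem. ∎

## A Proofs deferred from Section 2

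*Proof of Lemma 4.* Adding one point of law $\nu$ to a Poisson process $\Pi$ of intensity $\mu$ has likelihood ratio $\sum_{\omega\in\Pi}\nu(\omega)/\mu(\omega)$. This ratio has mean $1$ and variance $\chi(\nu\|\mu)$.

Split the process into independent processes of intensities $c_a\mu$, where $c_a=\sqrt{\kappa_a}/\sum_b\sqrt{\kappa_b}$. Add the $a$th point to the $a$th process. The resulting tuple has
$$\chi=\prod_a(1+\kappa_a/c_a)\le\exp\Big(\big(\textstyle\sum_a\sqrt{\kappa_a}\big)^2\Big).$$
By Jensen's inequality, taking the union of the processes does not increase $\chi$. ∎

*Proof of Lemma 5.* For laws $\nu,\nu'$ as in the lemma, $H^2(\nu,\nu'):=\sum_\omega\big(\sqrt{\nu(\omega)}-\sqrt{\nu'(\omega)}\big)^2=O(q^2)$. The quantity $H^2$ is subadditive over products, and total variation distance is at most $H$. ∎
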